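# PROPORTIONAL CLUSTERING IN ANY METRIC: MATROID STRUCTURE AND OPTIMAL DILATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proportional clustering gives every large, cohesive group of points its share of the centers. We ask whether a clustering objective can be optimized under this requirement in an arbitrary metric. For metric proportional justified representation (mPJR), this was known only on the real line. We show that, up to a constant dilation of representation distances, proportionality is a matroid constraint. In any metric, we compute $k$ balls such that every selection satisfying the stronger condition mPJR+ takes a distinct center from each ball, and every selection of this form satisfies mPJR with dilation 5. We can therefore match the opening cost of the best mPJR+ selection, and approximate its $k$-median or $k$-means cost within a constant factor. The dilation 5 is optimal: no matroid achieves less and, for opening costs, neither does any polynomial-time algorithm unless P = NP. For repairing a selection with the fewest replacements, the optimal dilation is 3. Finally, deciding whether an exact mPJR+ selection of cost zero exists is NP-complete already on the line, which answers an open question.

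## 1 INTRODUCTION

Among all the proportional ways to choose representatives, can we find a *good* one? Proportional selection is used to form committees (Jerrett & Anshelevich, 2025) and to choose representatives in the embedding spaces of language models (Kraiczy et al., 2026). In such spaces, the available rules return some proportional selection, which may cost far more than necessary.

A small instance, in the spirit of an example of Chen et al. (2019), shows the problem. Three data points lie at 0 and one lies at 10, and we select two centers from $\{0,1,10\}$. The Spatial Expanding Approval Rule (SEAR) of Aziz et al. (2024) returns $\{0,1\}$, with $k$-median cost 9. The selection $\{0,10\}$ meets the same proportionality conditions and costs nothing.

The conditions in question are *metric proportional justified representation* (mPJR) (Aziz et al., 2024; Kellerhals & Peters, 2024) and mPJR+ (He et al., 2026). Under mPJR, a group that forms an $\ell/k$ fraction of the population and shares $\ell$ candidates within distance $r$ must have $\ell$ centers within distance $r$ of its members. Under mPJR+, a single shared candidate that was left unselected already supports this claim. A *dilation* by $\gamma$ lets the $\ell$ centers lie within distance $\gamma r$.

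Anonymous (2026) asks when one can optimize under these conditions, and solves the problem for mPJR on the real line by minimum-cost flow. The same paper shows that checking mPJR is coNP-complete in four dimensions, and it leaves mPJR+ optimization open even on the line. Each condition thus presents its own obstacle. The requirements of mPJR are fixed in advance, but a violated one is hard to find. Those of mPJR+ are easy to check, but they depend on the selection being sought. In this work, we ask:

*How much dilation does it take to compete with the best proportional selection in an arbitrary metric?*

### 1.1 Our Results

**Proportionality is a matroid, up to dilation 5.** In any metric, we compute a list of $k$ balls with two properties. Every mPJR+ selection consists of distinct representatives of the balls. Conversely, any distinct representatives of the balls satisfy mPJR with dilation 5 and mPJR+ with dilation 11. These selections are the bases of a matroid that does not depend on the objective. No matroid achieves an mPJR dilation below 5.

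**Optimization with the smallest possible dilation.** With dilation 5, we match the opening cost of the best mPJR+ selection and approximate its $k$-median, $k$-means, or $k$-center cost within a constant factor. With dilation 3, we repair a given selection using no more replacements than mPJR+ requires. For opening costs and for repair, every smaller dilation is NP-hard. To our knowledge, these are the first such guarantees beyond the line. We can also compete with the larger family of all mPJR selections, at dilation 13. There the hardness of verification has a measurable price: a matroid with dilation 5 exists, but polynomial time requires dilation at least 9 unless P = NP.

**Hardness on the line.** Under exact mPJR+, it is NP-complete to decide whether a selection of cost zero exists, even on the line. The line optimizer for mPJR therefore has no counterpart for mPJR+, with any approximation factor, unless P = NP.

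Table 1 records which family each result compares against and which condition its output satisfies.

Table 1: Polynomial-time guarantees. The algorithms allow weights. The last column assumes P ≠ NP.

| Task | Compared with | Output satisfies | Limit |
|---|---|---|---|
| Opening cost, factor 1 | Best mPJR+ | 5-mPJR and 11-mPJR+ | 5 is optimal |
| Replacements, factor 1 | Best mPJR+ | 3-mPJR | 3 is optimal |
| $k$-median, $k$-means, constant factor | Best mPJR+ | 5-mPJR and 11-mPJR+ | No factor $n^{1-\varepsilon}$ below dilation 3 |
| Opening cost, factor 1 | Best mPJR | 13-mPJR | Impossible below dilation 9 |
| $k$-median, $k$-means on the line | Best mPJR+ | mPJR+ | No finite factor |

### 1.2 Related Work

The condition mPJR+ is the metric form of PJR+ (Brill & Peters, 2023). He et al. (2026) verify it by submodular minimization. Anonymous (2026) verifies it by minimum cuts, following Springham (2026) and Picard (1976). We use that cut computation with balls in place of selected centers. Jerrett & Anshelevich (2025) combine proportionality with the sum of distances to *all* centers, an objective for which comparison with the unconstrained optimum is possible.

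Guarantees relative to the best fair selection are known for conditions that ask for *one* nearby center. Chen et al. (2019) give an 8-approximation for $k$-median that relaxes their proportional fairness condition by a constant factor. The closest precedent for our approach concerns individual fairness. Building on Mahabadi & Vakilian (2020), Vakilian & Yalçıner (2022) choose disjoint balls in order of radius and reduce the problem to clustering under a partition matroid. This greedy choice goes back to Hochbaum & Shmoys (1986) and Plesník (1987). Several centers per client appear in fault-tolerant $k$-median, where Hajiaghayi et al. (2016) divide one fractional solution into unit bundles. Our balls overlap, describe all proportional selections at once, and are found without access to the violated mPJR requirements.

Our lower bounds in general metrics adapt the usual covering reductions for center problems. The additional work is to keep the intended solution proportional at every radius and level. The bound of 9 also uses a pruning argument in the style of Ogiwara & Watanabe (1991).

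## 2 PRELIMINARIES

We follow the notation of Anonymous (2026). There are $n$ *agents* $N$ with positive weights $w_i$, and $m$ distinct *candidates* $M$, in a metric space with distance $d$. A *selection* is a set of exactly $k\le m$ candidates. The *quota* is $q=w(N)/k$, and the *level* of a group $S\subseteq N$ is $\operatorname{lev}(S)=\lfloor w(S)/q\rfloor$.

Let $B(u,r)$ be the closed ball about $u$. Write $N(c,r)=N\cap B(c,r)$ and $R(c)=\{d(i,c):i\in N\}$. At radius $r$, a group $S$ *reaches* the candidates $A_r(S)=M\cap\bigcup_{i\in S}B(i,r)$, and its *common* candidates are $M\cap\bigcap_{i\in S}B(i,r)$. It is *$\ell$-cohesive at radius $r$* if it has at least $\ell$ common candidates. Let $r(c,S)=\max_{i\in S}d(i,c)$.

**Definition 2.1 ($\gamma$-mPJR).** For $\gamma\ge1$, a selection $X$ satisfies $\gamma$-mPJR if $|X\cap A_{\gamma r}(S)|\ge\ell$ whenever $1\le\ell\le\operatorname{lev}(S)$ and $S$ is $\ell$-cohesive at radius $r$.

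**Definition 2.2 ($\gamma$-mPJR+).** A selection $X$ satisfies $\gamma$-mPJR+ if $|X\cap A_{\gamma r(c,S)}(S)|\ge\operatorname{lev}(S)$ for every $c\in M\setminus X$ and every nonempty group $S$.

We omit $\gamma$ when it equals 1. The condition mPJR+ implies mPJR, can always be met, and can be checked in polynomial time (He et al., 2026; with weights, Anonymous, 2026, Lemma C.1 and Theorem 3.1).

The *opening cost* of $X$ is $a(X)=\sum_{x\in X}a_x$, for given numbers $a_x$. Its *clustering cost* is $C_p(X)=\sum_iw_i\,d(i,X)^p$, where $p=1$ gives $k$-median and $p=2$ gives $k$-means. All input data are rational.

A *list* is a sequence $(Z_1,\dots,Z_t)$ of subsets of $M$, possibly with repetitions. A set of candidates is *matchable* if its members can be assigned to distinct indices $j$, each to a set $Z_j$ containing it. A *transversal* is a matchable set of size $t$. The matchable sets are the independent sets of a matroid (Edmonds & Fulkerson, 1965), and bipartite matching tests independence. If transversals exist, they are the bases. For $Y\subseteq M$, let
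$$\operatorname{hit}(Y)=|\{j:Z_j\cap Y\ne\varnothing\}|.$$
A matchable set has at most $\operatorname{hit}(Y)$ members in $Y$.

## 3 A MATROID DESCRIPTION IN ARBITRARY METRICS

Suppose that a proportional selection must have $\ell$ centers in a set that fewer than $\ell$ listed balls meet. After representing those balls, the selection still has an unused center in the set, so we may list one more ball around it. Suppose instead that $\ell$ small listed balls meet the set. Then their representatives are close to it, however they are chosen. The next theorem makes this alternative efficient.

**Theorem 3.1.** *In any metric, with arbitrary positive weights, one can compute a list of $k$ balls $Z_j=M\cap B(c_j,\rho_j)$ such that*

1. *every mPJR+ selection is a transversal of the list, and*
2. *every transversal of the list satisfies 5-mPJR and 11-mPJR+.*

*The algorithm uses $O(m^2n)$ maximum-flow computations on networks with $O(n+m)$ vertices.*

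### 3.1 From all groups and radii to one matching test

Given a list, call a group $S$ *short at radius $\rho$* if $\operatorname{hit}(A_\rho(S))<\operatorname{lev}(S)$. The verification network of Anonymous (2026) detects short groups.

**Lemma 3.2.** *One maximum flow decides whether a given set $U\subseteq N$ contains a group that is short at radius $\rho$.*

*Proof.* Join the source to each $i\in U$ with capacity $w_i$, and each index $j$ to the sink with capacity $q$. Join $i$ to $j$ with infinite capacity if $Z_j$ meets $B(i,\rho)$. The minimum cut has capacity
$$w(U)-\max_{S\subseteq U}\bigl(w(S)-q\operatorname{hit}(A_\rho(S))\bigr).$$
A short group exists exactly when this maximum is at least $q$. □

A short group does not by itself justify another ball. Its common candidates may all be selected and already in use as representatives, in which case mPJR+ promises nothing more. Having enough common candidates would exclude this, but cohesion is what makes mPJR hard to check. We therefore let different candidates be supported by different short groups, while keeping all of these groups near one candidate $c$. Define
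$$K(c,r)=\{c'\in M:\ N(c,r)\cap N(c',r)\text{ contains a group that is short at radius }r\}.\tag{3.1}$$
By Lemma 3.2, computing this set takes $m$ flows. Testing whether it is matchable replaces the test for cohesion.

**Lemma 3.3.** *Fix any list, a candidate $c$, and a radius $r$.*

*(a) Suppose $K(c,r)$ is not matchable. Then $X\setminus Y$ meets $B(c,2r)$ for every mPJR+ selection $X$ and every transversal $Y$.*

*(b) Suppose $K(c,r)$ is matchable. Then $\operatorname{hit}(A_r(S))\ge\ell$ for every $S\subseteq N(c,r)$ that has level at least $\ell$ and is $\ell$-cohesive at radius $r$.*

*Proof.* (a) Since $Y$ is matchable, some $c'\in K(c,r)$ lies outside $Y$. Let $S\subseteq N(c,r)\cap N(c',r)$ be short at radius $r$. Then $c'\in A_r(S)\subseteq B(c,2r)$. If $c'\in X$, we are done. Otherwise mPJR+ applies to $c'$ and $S$, and $r(c',S)\le r$. Hence
$$|X\cap A_r(S)|\ge\operatorname{lev}(S)>\operatorname{hit}(A_r(S))\ge|Y\cap A_r(S)|,$$
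so $X\setminus Y$ meets $A_r(S)$.

(b) Suppose $\operatorname{hit}(A_r(S))<\ell$. Then $S$ is short, so each of its common candidates belongs to $K(c,r)$. There are at least $\ell$ of them, and all lie in $A_r(S)$. A matchable set has fewer than $\ell$ members there, which is a contradiction. □

### 3.2 Constructing the balls

Call a candidate $c$ *forced* if, for some $r\in R(c)$, some group $S\subseteq N(c,r)$ has $|A_r(S)|<\operatorname{lev}(S)$. Every mPJR+ selection contains every forced candidate. Lemma 3.2, applied to the list of all singletons, identifies these candidates.

Start with the ball $\{c\}$ of radius zero for each forced $c$. For each $c\in M$ and $r\in R(c)$, there are two steps.

- **Step A$(c,r)$, with ball radius $2r$.** While $K(c,r)$ is not matchable, append $M\cap B(c,2r)$.
- **Step B$(c,r)$, with ball radius $4r$.** If $c$ is not forced, then while $N(c,r)$ contains a group that is short at radius $3r$, append $M\cap B(c,4r)$.

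Every test refers to the current list. Execute all steps in one sequence, in nondecreasing order of ball radius. Finally, append balls equal to $M$ until the list has length $k$.

*Proof of Theorem 3.1.* Fix an mPJR+ selection $X$. We show that $X$ contains a transversal $Y$ of the current list at all times. Initially, take the forced candidates. When Step A appends a ball, Lemma 3.3(a) supplies a new representative from $X\setminus Y$.

Suppose Step B appends a ball because of a short group $S\subseteq N(c,r)$. Since $c$ is not forced, $|A_r(S)|\ge\operatorname{lev}(S)$. Members of $S$ are within $2r$ of each other, so all of $A_r(S)$ is common to $S$ at radius $3r$. As $X$ satisfies mPJR,
$$|X\cap A_{3r}(S)|\ge\operatorname{lev}(S)>\operatorname{hit}(A_{3r}(S))\ge|Y\cap A_{3r}(S)|.$$
Thus $X\setminus Y$ meets $A_{3r}(S)\subseteq B(c,4r)$, and $Y$ can again be extended.

Because an mPJR+ selection exists, the list never has more than $k$ balls. The unused members of $X$ represent the final copies of $M$. This proves the first property. There are at most $2mn+k$ loop tests, each needing at most $m$ flows and one matching. Finding the forced candidates takes $mn$ more flows. This gives the stated bound.

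Now let $X$ be any transversal of the final list. Let $S$ have level at least $\ell$ and a set $T$ of $\ell$ common candidates at radius $r$. Decreasing $r$ only strengthens the claim, so assume that $r=\max_{c\in T}r(c,S)$, and let $c\in T$ attain this maximum. Then $r\in R(c)$. When Step A$(c,r)$ ends, Lemma 3.3(b) gives $\ell$ listed balls that meet $A_r(S)$. Each has radius at most $2r$, hence diameter at most $4r$, and so lies inside $A_{5r}(S)$. Their representatives are $\ell$ distinct members of $X$. This proves 5-mPJR.

Finally, take $c\notin X$ and a nonempty group $S$, and put $r=r(c,S)$. Every transversal contains the forced candidates, so $c$ is not forced. When Step B$(c,r)$ ends, at least $\operatorname{lev}(S)$ listed balls meet $A_{3r}(S)$. Each has diameter at most $8r$ and so lies inside $A_{11r}(S)$. This proves 11-mPJR+. □

## 4 OPTIMIZING PROPORTIONAL CLUSTERINGS IN ARBITRARY METRICS

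### 4.1 Minimizing the clustering objective

Once the balls are known, groups and radii play no further role. Any algorithm for optimizing over the bases of a matroid applies.

**Theorem 4.1.** *In any metric, for each objective below, a selection satisfying both 5-mPJR and 11-mPJR+ can be computed in polynomial time whose value is at most the stated factor times the minimum over mPJR+ selections:*

1. *factor 1 for arbitrary opening costs;*
2. *factor 8 for $C_1$, and $16^p$ for $C_p$ with fixed $p>1$, with each factor increasing by one if nonnegative opening costs are added;*
3. *factor 3 for $\max_i d(i,X)$.*

*Proof.* Use the matroid of Theorem 3.1. All of its bases have the required proportionality, and the best mPJR+ selection is one of them. The greedy algorithm finds a base $X^a$ of minimum opening cost, which proves the first claim.

Over the independent sets of any matroid, with weighted clients and $a\ge0$, the objective $C_1+a$ has an 8-approximation (Swamy, 2016), and $C_p+a$ has a $16^p$-approximation (Vakilian & Yalçıner, 2022). The maximum client distance has a 3-approximation (Chakrabarty & Negahbani, 2019). Extend the returned independent set to a base using members of $X^a$. This increases no distance. It adds at most $a(X^a)$ to the opening cost, and $a(X^a)$ is at most the optimum. □

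Any better matroid clustering algorithm transfers in the same way. For example, Krishnaswamy et al. (2018) give the factor $7.081+\varepsilon$ for unweighted $C_1$. By weighted matroid intersection, the first claim also tolerates an additional matroid constraint, such as upper limits on disjoint categories of centers. The comparison is then with the mPJR+ selections that obey this constraint.

### 4.2 Repairing a selection with dilation 3

Counting replacements is a special case of opening costs. Here we can reduce the dilation, because all new centers cost the same and each can be placed at the middle of its ball.

**Theorem 4.2.** *In any metric, given a selection $X^0$, one can compute in polynomial time a 3-mPJR selection $X$ with $|X\setminus X^0|\le|X^*\setminus X^0|$ for every mPJR+ selection $X^*$.*

*Proof.* We combine the matching test with the weight removal of SEAR. Start with an empty set $P$ of chosen centers, an empty list, and remaining weights $w_i$. Process all pairs $(c,r)$, where $c\in M$ and $r$ is any agent–candidate distance, in nondecreasing order of $r$. Repeat the following while $c\notin P$, the remaining weight of $N(c,r)$ is at least $q$, and $K(c,r)$ is not matchable.

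- If $B(c,2r)$ contains some $y\in X^0\setminus P$, choose $y$ and append $\{y\}$ to the list.
- Otherwise, choose $c$ and append $(M\cap B(c,2r))\setminus X^0$. In this case $c\notin X^0$.
- In both cases, remove a total weight of $q$ from $N(c,r)$.

The weight removal ensures that $|P|\le k$. Complete $P$ to a selection $X$ using members of $X^0$.

We claim that $X^*\cup X^0$ always contains a transversal $Y$ of the list. In the first case, $y$ lies in no earlier listed set, so it can be added to $Y$. In the second case, Lemma 3.3(a) gives some $x\in X^*\setminus Y$ in $B(c,2r)$. Every member of $X^0\cap B(c,2r)$ is already a listed singleton and therefore lies in $Y$. Hence $x\notin X^0$, and $x$ represents the new set. The sets appended in the second case thus have distinct representatives in $X^*\setminus X^0$. Their number is $|X\setminus X^0|$, which proves the bound on replacements.

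Suppose that $S$ violates 3-mPJR at level $\ell$ and radius $r$. After decreasing $r$, we may assume that it is an agent–candidate distance. Some common candidate $c$ of $S$ is not in $X$. Consider the moment when the loop for $(c,r)$ ends. Each center chosen so far is within $3r$ of every agent whose weight it removed, and within $2r$ of every member of its listed set. If it removed weight from $S$, or if its set meets $A_r(S)$, it therefore lies in $A_{3r}(S)$.

There are at most $\ell-1$ such centers. Hence $S$ still has weight at least $q$, and $\operatorname{hit}(A_r(S))<\ell$. By Lemma 3.3(b), $K(c,r)$ is not matchable. The loop could not have ended, which is a contradiction. □

### 4.3 Comparing with every mPJR selection

The best mPJR selection can be cheaper than the best mPJR+ selection. A matroid description also exists for this larger family.

**Theorem 4.3.** *Every instance has a list of $k$ balls such that every mPJR selection is a transversal and every transversal satisfies 5-mPJR. With 13 in place of 5, such a list can be computed in polynomial time. Hence the factors of Theorem 4.1 hold against the best mPJR selection, with a 13-mPJR output.*

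*Proof.* Consider finitely many requirements $|X\cap Q|\ge\ell$ that hold for all mPJR selections, each accompanied by a ball containing $Q$. Process them in nondecreasing order of ball radius, appending the ball while $\operatorname{hit}(Q)<\ell$. Then pad the list with copies of $M$. Whenever a ball is appended, a transversal of the current list has fewer than $\ell$ members in $Q$. As before, it follows that every mPJR selection is a transversal of the final list. Moreover, if the ball accompanying $Q$ has radius $\rho$, every final transversal has $\ell$ centers within $2\rho$ of $Q$.

For the first claim, use all mPJR requirements $Q=A_r(S)$ in which $r$ is an agent–candidate distance. The accompanying ball is $B(c,2r)$ for a common candidate $c$. The resulting dilation is $1+4=5$.

For the second claim, use one requirement for each $c\in M$ and $r\in R(c)$:
$$Q=M\cap B(c,4r),\qquad \ell(c,r)=\min\{\operatorname{lev}(N(c,r)),\ |M\cap B(c,2r)|\}.$$
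It is valid because $N(c,r)$ is $\ell(c,r)$-cohesive at radius $3r$ and reaches only candidates in $Q$ at that radius. Let $S$ have level at least $\ell$ and $\ell$ common candidates at radius $r$. As in Section 3.2, assume that $r\in R(c)$ for one of these candidates $c$. All of them lie in $B(c,2r)$, so $\ell(c,r)\ge\ell$. Every transversal therefore has $\ell$ centers within $12r$ of $c$, and hence within $13r$ of $S$. □

## 5 SMALLER DILATIONS ARE HARD

Could a different method avoid these dilations? The next theorem shows that the constants 5 and 3 belong to the problems themselves.

**Theorem 5.1.** *Unless P = NP, no polynomial-time algorithm always returns a $\gamma$-mPJR selection with any one of the following guarantees, even for unit weights:*

1. *$\gamma<5$, and opening cost at most the minimum over mPJR+ selections;*
2. *$\gamma<3$, and no more replacements than the minimum over mPJR+ selections;*
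3. *$\gamma<3$, and $C_p$ at most $n^{1-\varepsilon}$ times the minimum over mPJR+ selections, for fixed $p,\varepsilon>0$.*

For matroid descriptions, no complexity assumption is needed. The second statement below also shows that the two dilations in Theorem 3.1 cannot both be 5.

**Proposition 5.2.** *For $\gamma<5$, some instance admits no matroid whose bases include all mPJR+ selections and all satisfy $\gamma$-mPJR. The same holds with $\gamma$-mPJR+ for $\gamma<7$.*

The loss in the efficient part of Theorem 4.3 is partly unavoidable. An algorithm that cannot recognize cohesive groups must also protect groups that only appear to be cohesive.

**Theorem 5.3.** *Let $\gamma<9$. Unless P = NP, no polynomial-time algorithm always returns a $\gamma$-mPJR selection whose opening cost is at most the minimum over mPJR selections.*

Appendix A proves these three results.

## 6 EXACT mPJR+ OPTIMIZATION IS HARD ON THE LINE

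On the line, mPJR needs no dilation (Anonymous, 2026, Theorem 4.2). The stronger condition behaves differently.

**Theorem 6.1.** *For unit-weight agents and candidates at integer points of the real line, it is NP-complete to decide whether some mPJR+ selection has a center at every agent's location. Thus, unless P = NP, the $k$-median, $k$-means, and $k$-center objectives under mPJR+ have no polynomial-time approximation within any factor.*

We reduce from Balanced Biclique. The two parts of the graph become candidates far to the left and far to the right of the origin. Each non-edge becomes a *switch* near the origin, which is one center with two possible positions. Leaving a vertex unselected activates requirements that pull the switches of its non-edges toward it. A switch cannot move both ways, so the unselected vertices must form a biclique. The main task is to choose the population so that these requirements are tight and all others hold. Appendix B gives the construction.

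## 7 CONCLUSION

In every metric, $k$ balls describe all proportional selections up to dilation 5, and no matroid does better. Matroid algorithms therefore compete with the best proportional clustering, even though exact mPJR+ optimization is intractable on the line. Against the best mPJR+ selection, the optimal mPJR dilation is 5 for opening costs and 3 for repair.

Three constants remain undetermined. Constant-factor $k$-median needs an mPJR dilation between 3 and 5. The best mPJR+ dilation of a matroid description lies between 7 and 11. Matching the opening cost of the best mPJR selection needs a dilation between 9 and 13.

## A PROOFS OF THE LOWER BOUNDS

We reduce from Vertex Cover and Balanced Biclique, which are both NP-complete (Garey & Johnson, 1979). The latter asks whether a bipartite graph has a complete bipartite subgraph with $\theta$ vertices on each side.

Each metric in this appendix is specified by links and a cap $\Gamma$. The distance between two points is the smaller of $\Gamma$ and their shortest-path distance. Links have length one unless stated otherwise. A *spare* is a candidate with no links. At radius $\Gamma$ every agent reaches every center, so only smaller radii need to be checked.

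### A.1 Proof of Theorem 5.1

Let $G=(V,E)$ be a simple graph with at least one edge. Every vertex is a candidate. For each edge $e$, create a *home* $h_e$, a *port* $p_{e,v}$ for each $v\in e$, and a candidate $c_e$ called its *hub*. Link $c_e$ to $h_e$ and to both ports, and link $p_{e,v}$ to $v$. Set $\Gamma=5$, $k=|E|$, and $q=2|E|+1$. Place one agent at each port and $q-2$ agents at each home, and add $k$ spares.

**Every selection containing a vertex cover satisfies mPJR+.** Let $c$ be unselected, and let $S$ have positive level and $r=r(c,S)<5$. Suppose that $S$ has agents at exactly $t$ homes. The ports hold fewer than $q$ agents in total, so $\operatorname{lev}(S)\le t$.

If $c=c_e$, the only home within distance $r$ of $c$ is $h_e$. Thus $S$ has level one, contains an agent at $h_e$, and contains at least two port agents. Either these are the two ports of $e$, or $r\ge3$. In both cases $S$ reaches both endpoints of $e$, and one of them is selected.

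If $c$ is a vertex, the $t$ homes belong to edges containing $c$, and $r\ge3$. The group reaches the other endpoints of these edges. They are distinct because $G$ is simple, and selected because $c$ is not.

**Opening costs and replacements.** Let $S_e$ consist of all agents at the home and ports of $e$. It has level one and is 1-cohesive at radius one. Below radius 5 it reaches only hubs and the endpoints of $e$. Below radius 3 it reaches only $c_e$ and those endpoints.

Give spares cost 0, vertices cost 1, and hubs cost $k+1$. A minimum vertex cover has some size $\tau\le k$, and completing it with spares gives an mPJR+ selection of cost $\tau$. A selection of cost at most $\tau$ contains no hub. If it satisfies $\gamma$-mPJR with $\gamma<5$, its vertices therefore form a minimum vertex cover. This proves the first claim.

Next, let $X^0$ be the set of spares. Then $\tau$ replacements suffice for mPJR+. For $\gamma<3$, a $\gamma$-mPJR selection contains the hub or an endpoint of every edge. Exchanging each selected hub for an endpoint gives a vertex cover no larger than the number of replacements. This proves the second claim.

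**Clustering cost.** Fix a target cover size $\tau\le\min\{|V|,|E|\}$ and an integer $\Lambda>2|E|$, and modify the instance as follows. Make every home a candidate, and give each edge a second hub with the same links. Use $\sigma=|E|+1-\tau$ spares, each holding $\Lambda$ agents. Set $q=\sigma\Lambda$ and place $2q-2$ agents at each home. With $k=2|E|+1$, the population is $kq$.

If $G$ has a cover of size $\tau$, select it together with all homes and spares. This costs at most $2^{p+1}|E|$, since only port agents pay. The mPJR+ argument above carries over. A group with $r(c,S)<5$ contains no agent at a spare. If it meets $t$ homes, it has level at most $2t$ and reaches those $t$ homes. When $c$ is a vertex, the group reaches $t$ selected endpoints as well. When $c$ is a hub, $t\le1$, and level two requires two port agents, so the group also reaches a selected endpoint.

Conversely, a selection of cost below $\Lambda$ contains all homes and spares, and exactly $\tau$ other centers. The group $S_e$ now has level two and is 2-cohesive at radius one. Below radius 3 it reaches only the home, hubs, and endpoints of $e$. If the selection satisfies $\gamma$-mPJR with $\gamma<3$, its $\tau$ other centers therefore yield a vertex cover of size at most $\tau$.

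Since $n=O(|E|^2\Lambda)$, a polynomially large $\Lambda$ gives $n^{1-\varepsilon}2^{p+1}|E|<\Lambda$. This proves the third claim. □

### A.2 Proof of Proposition 5.2

Apply the first construction above to the path $u,v,u'$, and let $z$ be a spare. Both $\{v,z\}$ and $\{u,u'\}$ satisfy mPJR+. If both are bases, then so is $\{z,u\}$ or $\{z,u'\}$. Either selection leaves some $S_e$ without a center at distance below 5. This proves the first statement.

For the second, set $\Gamma=7$ and $k=4$, and take two pairs $S_1,S_2$ of unit-weight agents. Link each agent to its own *local* candidate, and link both agents of $S_j$ to a candidate $c_j$. By links of length three, join both agents of $S_j$ to a candidate $y_j$, and all four agents to a candidate $y$. Add one spare $z$.

The four local candidates satisfy mPJR+, because every agent has its own center at the smallest agent–candidate distance. So do $\{c_1,c_2,y_1,y_2\}$ and $\{c_1,c_2,y,z\}$. In both of these, a single agent reaches a center at radius one. Any larger group has $r(c,S)\ge3$, and at this radius each agent reaches two centers. In the first selection, the two pairs reach disjoint sets of centers. In the second, a group meeting both pairs has $r(c,S)=7$.

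Suppose that all three selections are bases. Extend $\{z\}$ to a base by three members of $\{c_1,c_2,y_1,y_2\}$. Some pair $S_j$ then has only one center at distance below 7. If that center is $c_j$, basis exchange replaces it by a local candidate. We obtain a base that omits $c_j$ and has at most one center at distance below 7 from $S_j$. Since $r(c_j,S_j)=1$ and $S_j$ has level two, this base violates $\gamma$-mPJR+ for every $\gamma<7$. □

### A.3 Proof of Theorem 5.3

Let $(G,\tau)$ be a Vertex Cover instance with $1\le\tau\le\min\{|V|,|E|\}$. Let $G'$ consist of two disjoint copies of $G$, with edge set $E'$. Then $G$ has a cover of size at most $\tau$ exactly when $G'$ has one of size at most $\tau'=2\tau+1$. Suppose that each $e\in E'$ is assigned a Balanced Biclique instance with parts $U_e,T_e$ and target $2\le\theta_e\le\min\{|U_e|,|T_e|\}$. Call $e$ *positive* if its biclique exists.

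**The instance.** Set $\Gamma=9$. The candidates are the vertices of $G'$, the sets $T_e$, a set $L_e$ of $\theta_e$ further candidates for each edge, and $2|E|-2\tau$ spares. Take $q=1+3\sum_e|U_e|$. The agents of edge $e$ are:

- the members of $U_e$, each of weight one;
- two ports $p_{e,v}$ for $v\in e$, each of weight $|U_e|$;
- a home agent $h_e$ of weight $\theta_eq-2|U_e|-\theta_e$.

Use the edges of the biclique instance as links. Link $h_e$ to all of $T_e\cup L_e$, and link both ports to all of $T_e$. Join $p_{e,v}$ to $v$ by a link of length three. Set $k=1+\sum_e\theta_e$, and add one agent without links whose weight brings the total to $kq$.

Give cost 0 to the spares and to all but one member of each $L_e$. These are $k-\tau'$ candidates. Give cost 1 to the vertices and to the remaining member $l_e$ of each $L_e$, and cost 2 to the sets $T_e$. Every selection costs at least $\tau'$. Equality means that it contains all candidates of cost 0 and none of cost 2. Say that a selection *serves* $e$ if it contains $l_e$ or an endpoint of $e$.

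**A $\gamma$-mPJR selection of cost $\tau'$ serves every positive edge.** The home agent, the two ports, and the $\theta_e$ agents of the biclique form a group of level $\theta_e$ that is $\theta_e$-cohesive at radius one. Below radius 9, the only candidates of cost at most 1 that it reaches are $L_e$ and the endpoints of $e$. Just $\theta_e-1$ of these have cost 0, so one of the others must be selected.

**If $G$ has a cover of size $\tau$ and at most one edge is positive, some mPJR selection costs $\tau'$.** Select the candidates of cost 0, both copies of the cover, and $l_f$, where $f$ is the positive edge if there is one and is arbitrary otherwise. Let $S$ have level at least $\ell\ge1$ and be $\ell$-cohesive at a radius $r<9$. Then $S$ excludes the agent without links. It must contain some $h_e$, so it reaches at least $\theta_e-1\ge1$ centers in $L_e$.

The candidates at distance below 9 from $h_e$ are $T_e\cup L_e$, at distance one, and the endpoints of $e$, at distance five. Two home agents therefore have at most one common candidate, and in that case $\ell=1$ and we are done. Otherwise $\ell\le\theta_e$, and only $\ell=\theta_e$ needs attention.

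If $r\ge5$, then $h_e$ reaches a selected endpoint. If $r<5$, the common candidates lie in $T_e\cup L_e$, so $S$ contains only agents of $e$. To have weight $\theta_eq$, it must include both ports and at least $\theta_e$ members of $U_e$. For $r\ge3$, a port then reaches a selected endpoint. For $r<3$, each common candidate is linked to every member of $S$, which exhibits the biclique. Then $e=f$, and all of $L_e$ is selected.

**Deciding Vertex Cover.** Suppose that the algorithm in the theorem exists. Order the vertices of $G$. A *prefix* decides, for each vertex of an initial segment, whether it is in the cover. It is *extendable* if it can be completed to a cover of size at most $\tau$. Extendability is in NP, so it reduces to Balanced Biclique.

Starting from the empty prefix, repeatedly extend every stored prefix in both ways. After each extension, prune while more than $|E'|$ prefixes are stored. To prune, assign $|E'|$ of them to the edges, build the instance above from their biclique instances, and run the algorithm.

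- If the output costs $\tau'$ and serves every edge, then $G'$ has a cover of size at most $\tau'$. Accept.
- If it costs $\tau'$ and fails to serve some edge, the prefix of that edge is not extendable. Delete it.
- If it costs more, delete any one tested prefix. If $G$ has a cover of size $\tau$, at least two tested prefixes are extendable, so one survives.

For a yes-instance, an extendable prefix is always stored until we accept. At the end, check the remaining complete assignments directly. This decides Vertex Cover in polynomial time. □

## B PROOF OF HARDNESS ON THE LINE

We prove Theorem 6.1. Membership in NP follows from polynomial-time mPJR+ verification.

Take a Balanced Biclique instance with parts $V^+$ and $V^-$, target $\theta$, and $s$ non-edges between the parts. By adding isolated vertices, we may assume that each part is indexed by $\{1,\dots,\nu\}$, that $\theta\le\nu$, and that $s\ge1$. Adding to each part a vertex adjacent to the whole other part raises the target by one and creates no non-edge. We may therefore also assume that $\theta>s$.

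### B.1 The construction

Put $\Delta=32s\nu$, $D=100\Delta$, and $H=4D+4\Delta+1$. The integers $-4s+8j$, for $0\le j\le s$, are *checkpoints*. The $s$ midpoints between consecutive checkpoints are *switches*, one for each non-edge.

**Candidates.** Take all integers in $[-H,H]$, but replace each switch $t$ by the two candidates $t\pm\frac14$. Vertex $v\in V^\pm$ is identified with the candidate $\pm c_v$, where $c_v=2D+16sv$. The vertex and switch candidates are *optional*, and all others are *fixed*. Let $q=2H+1-2\nu-s$ be the number of fixed candidates, and set
$$k=q+s+2(\nu-\theta)=2H+1-2\theta.$$

**Agents.** Place one *light* agent at each fixed candidate. All other agents are *heavy*, and *mass* $x$ at a point means $xq$ heavy agents there. We describe the right side. The left side is built from $V^-$ by the same rule after reflecting the line.

For $v\in V^+$, call $(v,t)$ *active* if $t$ is a checkpoint or the switch of a non-edge containing $v$. The *inner* positions are $D-\Delta$ and the points $(c_v+t)/2$ for active pairs. The *outer* positions are $3D+\Delta$ and the points $(3c_v-t)/2$ for active pairs. These are even integers within $\Delta$ of $D$ and $3D$, respectively. Assign masses as follows.

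- Each inner position except the largest receives twice its distance to the next inner position.
- Each outer position except the smallest receives twice its distance to the previous outer position.
- The point $5D/2$ receives $D/2$.
- The two excepted positions receive the positive integer masses that make the inner total $7D/4$ and the total of the side $H-\theta$.

The outer total is then at most $7D/4+4\Delta$. For every inner position $\alpha$ and outer position $\beta$, subtracting the mass outside $[\alpha,\beta]$ gives
$$\operatorname{mass}[\alpha,\beta]=2(\beta-\alpha)+1-\theta.\tag{B.1}$$

There are $q+2(H-\theta)q=kq$ agents, so the quota is $q$. Every agent sits on a fixed candidate. Hence a selection has cost zero exactly when it contains all fixed candidates, and it then has $s+2(\nu-\theta)$ optional centers. The instance has polynomial size, and multiplying the coordinates by four makes them integers.

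### B.2 A proportional selection of cost zero gives a biclique

Suppose that $v\in V^+$ is unselected and $(v,t)$ is active. Put $\alpha=(c_v+t)/2$ and $\beta=(3c_v-t)/2$, and let $S$ be the heavy agents in $[\alpha,\beta]$. At radius $r(c_v,S)=(\beta-\alpha)/2$, this group reaches exactly the candidates in $[t,2c_v-t]$. This interval contains $2(\beta-\alpha)+1$ integers. All of them are fixed candidates, except for the $\nu$ vertices of $V^+$ and the switches at or after $t$. By (B.1) and mPJR+,
$$\#\{\text{optional centers in }[t,\infty)\}\ \ge\ \nu-\theta+\#\{\text{switches in }[t,\infty)\}.\tag{B.2}$$
An unselected vertex of $V^-$ gives the reflected inequalities.

There are fewer than $2\nu$ optional centers, so some vertex is unselected, say in $V^+$. Inequality (B.2) at $t=-4s$ leaves at most $\nu-\theta$ centers for $V^-$, so a vertex of $V^-$ is also unselected. Both inequalities therefore hold at every checkpoint. Their right sides add up to the total number of optional centers, so they are equalities. Consequently, exactly $\theta$ vertices of each part are unselected, and exactly one candidate of each switch is selected.

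Suppose that both endpoints of the non-edge with switch $t$ are unselected. Comparing (B.2) at $t$ with the equality at $t+4$ shows that $t+\frac14$ is selected. By symmetry, so is $t-\frac14$, which is impossible. The unselected vertices thus form the required biclique.

### B.3 A biclique gives a proportional selection of cost zero

Select all fixed candidates and all vertices outside the biclique. At a switch $t$, select $t+\frac14$ if its non-edge has an endpoint in $V^+$ that belongs to the biclique, and select $t-\frac14$ otherwise. No non-edge has both endpoints in the biclique, so every switch points toward its unselected endpoint if it has one.

Fix an unselected candidate $c$, which lies within $\Delta$ of $0$ or $\pm2D$, and a group $S$ of positive level. If $S$ contains all light agents, then $r(c,S)\ge H$ and $S$ reaches every candidate. Otherwise $S$ has fewer than $q$ light agents, so it contains heavy agents. Let $\alpha\le\beta$ be their extreme positions. Then $\operatorname{lev}(S)\le\operatorname{mass}[\alpha,\beta]$.

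Put $r=\max\{|c-\alpha|,|c-\beta|\}\le r(c,S)$. The radius-$r$ balls about $\alpha$ and $\beta$ both contain $c$, so $S$ reaches every candidate in $I=[\alpha-r,\beta+r]$. It suffices to find $\operatorname{mass}[\alpha,\beta]$ centers in $I$.

**An inner and an outer position on the same side.** By symmetry, take the right side. Let $\mu=(\alpha+\beta)/2$ and $\delta=|c-\mu|$. Then $I=[x^--\delta,\ x^++\delta]$, where $x^-=2\alpha-\mu$ and $x^+=2\beta-\mu$ are integers within $2\Delta$ of $0$ and $4D$. The interval $[x^-,x^+]$ contains $2(\beta-\alpha)+1$ integers. Apart from the $\theta$ unselected vertices, each accounts for one center in $I$, with one possible exception. The exception occurs when $x^-$ is a switch, $x^--\frac14$ is selected, and $\delta<\frac14$.

If $\delta<\frac14$, then $c=\mu=c_v$ for some unselected $v\in V^+$, and so $\alpha=(c_v+x^-)/2$. The map $(v,t)\mapsto(c_v+t)/2$ is injective for $|t|\le4s$ and never takes the value $D-\Delta$. Since $\alpha$ is an inner position, if $x^-$ is a switch then $(v,x^-)$ is active. In that case $x^-+\frac14$ was selected. The exception therefore never occurs, and (B.1) gives the claim.

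**Outer positions on opposite sides.** Here $r\ge3D-\Delta$, so $I$ contains every candidate.

**All remaining cases.** Round $\alpha$ and $\beta$ to $\pm D$, $\pm5D/2$, or $\pm3D$. Round $c$ to $0$ or $\pm2D$, and round each outer total to $7D/4$. Measure lengths and masses in units of $D$. If both positions are on one side, say the right, the possibilities are:

| $(\alpha,\beta)$ | $(1,1)$ | $(\frac52,\frac52)$ | $(3,3)$ | $(1,\frac52)$ | $(\frac52,3)$ |
|---|---|---|---|---|---|
| $I$ contains | $[0,2]$ | $[2,3]$ | $[2,4]$ | $[0,\frac72]$ | $[\frac32,4]$ |
| Mass at most | $\frac74$ | $\frac12$ | $\frac74$ | $\frac94$ | $\frac94$ |

If $\alpha<0<\beta$, then $r\ge1$. For $\beta=1,\frac52,3$, the length of $I\cap[0,4]$ is at least $2,\frac72,4$, respectively, while the mass in $[0,\beta]$ is at most $\frac74,\frac94,4$. The left side is symmetric, and at least one of the two positions is not outer.

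In every case, returning to the original units, the rounded length of $I\cap[-4D,4D]$ exceeds the rounded mass by at least $D/4=25\Delta$. Undoing the rounding shortens this interval by at most $6\Delta$ and raises the mass by at most $8\Delta$. A subinterval of $[-H,H]$ of length $\lambda$ contains at least $\lambda-1-2\nu-s\ge\lambda-\Delta$ fixed candidates. These losses total at most $15\Delta$, so $I$ contains enough centers. The selection satisfies mPJR+, which completes the proof of Theorem 6.1. □
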